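# Private Single-Source Distances and Transport Potentials on a Graph with Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest-path distances, optimal value functions and market-clearing prices are all dual potentials of transport problems on a graph. We study their release under differential privacy, when the graph is public and its edge costs are private. Sealfon (2016) showed that all distances from one source can be released with polylogarithmic error on a *tree*. For a *general graph*, the error bounds known to us are polynomial in the number of vertices, even under approximate differential privacy. We give a polynomial-time mechanism with *pure* differential privacy and *polylogarithmic* additive error on every directed or undirected graph, with no bound on the costs. The same guarantee holds for the rooted potentials of any unit-capacity transport problem, which include the minimal Walrasian prices of an assignment market. As a consequence, we obtain error $\widetilde O(\sqrt k/\varepsilon)$ under approximate differential privacy for $k$ sources, and for all pairs in graphs of treewidth $k$. The exponent $1/2$ is optimal in both cases.

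## 1 INTRODUCTION

Differential privacy (DP) (Dwork et al., 2006) is the standard framework for learning from sensitive data. In many applications, the data determine the costs on a known graph: travel times in a road network, rewards in a planning problem, or valuations in a market. Sealfon (2016) introduced a model for this setting. The graph is public, and two cost vectors are neighbors if their $\ell_1$ distance is at most one. The basic task is to release shortest-path distances with small maximum error.

On an $n$-vertex tree, polylogarithmic error is possible (Sealfon, 2016). On general graphs, Ghazi et al. (2022) and Chen et al. (2022) obtained all-pairs error $\widetilde O(n^{2/3}/\varepsilon)$ under pure DP and $\widetilde O(n^{1/2}/\varepsilon)$ under approximate DP. For undirected graphs, Tofighi Mohammadi and Ebrahimi (2026) recently improved these bounds to $\widetilde O(n^{1/2}/\varepsilon)$ and $\widetilde O(n^{1/3}/\varepsilon)$; see also arXiv:2612.16185. For all pairs, error $\widetilde\Omega(n^{1/4})$ is necessary (Bodwin et al., 2024). That lower bound uses many sources, which leaves a basic question: *do the distances from a single source require polynomial error?*

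The shortest paths from one source form a tree, but two obstacles prevent the use of the tree mechanism. First, this tree is private, and releasing even one approximately shortest path can require error $\Omega(n)$ (Sealfon, 2016). Second, the tree is unstable. When many paths are nearly tied, an edge used by no shortest path can be used by almost all of them after a unit change of its cost.

We answer the question in the negative. Our approach replaces the tree by an *unbalanced transport problem with edge capacities*. The capacities bound the sensitivity of its value, regardless of ties. We then lower the capacities to zero while approximately preserving that value. Our contributions are as follows:

- We give a polynomial-time, pure DP mechanism that releases all single-source distances with *polylogarithmic error* on every graph.
- We prove this guarantee for the rooted dual potentials of arbitrary unit-capacity transport problems. This covers the prices and buyer utilities of assignment markets.
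- We determine the *optimal exponent* of the approximate DP error in the number of sources, and in the treewidth for all-pairs distances.

We set up the problem in §2 and study the transport problems in §3. The mechanism and the main theorem are in §4, and their consequences are in §5. We conclude in §6. Appendix A states the cited tools and contains all proofs.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a public directed graph with $n\ge2$ vertices and a root $z$. Write $|G|=|V|+|E|$ and $x_+=\max\{x,0\}$. Inequalities and maxima of vectors are coordinatewise. The private input is a cost vector $w\in\mathbb R^E$.

**Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(w)\in O]\le e^\varepsilon\Pr[\mathcal M(w')\in O]+\delta$$
for all events $O$ and all $w,w'$ with $\|w-w'\|_1\le1$. It is $\varepsilon$-DP, or pure DP, if $\delta=0$. For a fixed pair $w,w'$, it has *privacy loss* at most $\rho$ if the probabilities of every event under the two inputs differ by a factor of at most $e^\rho$. Privacy losses add under adaptive composition.

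Throughout, $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. For approximate DP, $\delta\in(0,1/2]$. The notation $\widetilde O$ hides powers of $\log(|G|/\beta)$ and, for approximate DP, of $\log(1/\delta)$. Running times refer to the usual real-arithmetic model for continuous mechanisms, with calls to linear programs of polynomial size.

**Rooted potentials.** For an integer demand vector $b$, let
$$C_w(b)=\min\Big\{\sum_{e\in E}w_ef_e:\ f\in[0,1]^E,\ \text{the net inflow at each }v\text{ is }b_v\Big\}.$$
Fix a public $b$. The *rooted potential* is the marginal cost of delivering one more unit from the root:
$$p(v)=C_w(b+\mathbf 1_v-\mathbf 1_z)-C_w(b).$$
We assume that these flow problems are feasible, which does not depend on $w$. If $b=0$ and there is no negative cycle, then $p(v)$ is the distance from $z$ to $v$.

Fix an integral optimal flow $f$ for $C_w(b)$. Its *residual network* has one arc per edge. If $f_e=0$, the arc is $e$, with length $w_e$. If $f_e=1$, the arc is the reversal of $e$, with length $-w_e$. Denote the arcs by $A$ and their lengths by $\ell$. This network has no negative cycle, and $p(v)$ is the distance from $z$ to $v$ in it (Ahuja et al., 1993, Chapter 9).

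For a *critic* $\phi\in\mathbb R^V$, define its total violation of the Lipschitz constraints by
$$\Delta_w(\phi)=\sum_{a=(u,v)\in A}(\phi_v-\phi_u-\ell_a)_+ .$$
The residual network may change drastically between neighboring inputs. The violation does not.

**Lemma 2.1 (Violation functional).** *For every $\phi\in\mathbb R^V$:*

*i) $\Delta_w(\phi)=C_w(b)-\langle b,\phi\rangle+\sum_{e=(u,v)\in E}(\phi_v-\phi_u-w_e)_+$.*

*ii) Both $\Delta_w(\phi)$ and each $p(v)$ are $1$-Lipschitz functions of $w$ in the $\ell_1$ norm.*

*iii) $\Delta_w(p)=0$ and $\Delta_w(\max\{\phi,p\})\le\Delta_w(\phi)$.*

## 3 CAPACITATED UNBALANCED TRANSPORT ON A GRAPH

In this section, we introduce two transport problems on the residual network. We use their primal forms to prove accuracy and their dual forms to prove privacy.

Let $y,r\in\mathbb R^V$. Mass may be bought at any vertex $u$ at unit price $y_u$, and up to one unit may be sold at each vertex $t$ at unit price $r_t$. The total transported mass is unconstrained. We call $(y,r)$ *$R$-valid* if
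$$p\le y\le p+R\qquad\text{and}\qquad r\le p+R.$$
A vertex $t$ is *active* if $r_t>p(t)$.

A *direct route* is a simple path in the residual network, which we also call its last leg. A *relayed route* consists of two simple paths: a first leg ending at a vertex called the *relay*, and a last leg starting there. Legs may have no arcs. The *gain* of a route from $u$ to its *terminal* $t$ is $r_t-y_u$ minus its total length. For an $R$-valid pair, the triangle inequality gives
$$\text{gain}\le r_t-p(t)\le R. \tag{1}$$

**Definition 3.1 (Primal problems).** For $m\ge0$, the *direct problem* assigns nonnegative masses to direct routes so as to maximize the total gain. Each terminal receives mass at most $1$, and each arc carries mass at most $m$.

For $X\subset V$, $\theta\in\mathbb R_+^V$ and $c_1,c_2\ge0$, the *relay problem* allows both kinds of routes, with terminals in $X$. Each terminal receives mass at most $1$. Each arc carries at most $c_1$ on last legs and at most $c_2$ on first legs. Each vertex $v$ relays mass at most $\theta_v$.

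For arbitrary $y,r$, define
$$T_m(y)=\min_{\phi\le y}\ \sum_{t\in V}(r_t-\phi_t)_++m\Delta_w(\phi), \tag{2}$$
$$H(\theta;X)=\min_{\substack{\phi,\psi\le y,\ \lambda\in[0,R]^V\\ \phi\le\psi+\lambda}}\ \sum_{t\in X}(r_t-\phi_t)_++c_1\Delta_w(\phi)+c_2\Delta_w(\psi)+\langle\theta,\lambda\rangle. \tag{3}$$

**Proposition 3.2 (Dual formulas).** *If $(y,r)$ is $R$-valid, the direct and relay problems have values $T_m(y)$ and $H(\theta;X)$ respectively. For every $(y,r)$, the function $H$ is concave and $R$-Lipschitz in $\theta$, and $(c_1+c_2)$-Lipschitz in $w$, both in the $\ell_1$ norm.*

Suppose that $(y,r)$ is $R$-valid, $y_z=0$, and at most $N$ vertices are active. If $m\ge N$, every active vertex can be served along a shortest path from $z$. Hence
$$T_m(y)=\sum_t(r_t-p(t))_+\quad(m\ge N),\qquad\qquad T_0(y)=\sum_t(r_t-y_t)_+ . \tag{4}$$
Thus, if we decrease $y$ so that the value survives as the capacity falls to zero, then $y$ becomes accurate on most active vertices. The next lemma shows that $O(N/m)$ relays suffice to reduce the capacity by a constant factor.

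**Lemma 3.3 (Few relays).** *Let $(y,r)$ be $R$-valid with at most $N$ active vertices, and let $m$ be a positive multiple of $4$. There are at most $N$ routes, with distinct terminals and total gain $T_m(y)$, such that:*

*i) each arc lies on at most $m$ first legs and at most $m/4-1$ last legs;*

*ii) each vertex is the relay of either no route or at least $m/4$ routes.*

## 4 PRIVATE RELEASE OF POTENTIALS

We first state the main result, and then describe the mechanism.

**Theorem 4.1 (Polylogarithmic error).** *For every $\nu\in(0,1]$, there is a mechanism that outputs $y\in\mathbb R^V$ and has the following properties.*

*i) Its privacy loss between any $w,w'$ is at most $\frac\varepsilon2\|w-w'\|_1+\nu$. In particular, it is $\varepsilon$-DP for $\nu=\varepsilon/2$.*

*ii) For every $w$, with probability at least $1-\beta$,*
$$0\le y_v-p(v)\le O\!\left(\frac{\log^{20}(2n)\,\log^3(|G|/\beta)}{\varepsilon}\right)\qquad\text{for all }v\in V.$$

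*iii) Its running time is polynomial in $|G|$, $\log(1/\beta)$ and $\log(1/\nu)$.*

We have not optimized the logarithmic factors. For a sufficiently large absolute constant $C_0$, set
$$\kappa=\lceil\log_2n\rceil+1,\quad \gamma=\frac1{32\kappa^3},\quad \Lambda=C_0\log\frac{|G|}\beta,\quad L=\Big\lceil\frac{3\Lambda}{\gamma^2}\Big\rceil,\quad K=\frac{128L^2}{\gamma}.$$

**Capacity reduction.** The procedure $\mathrm{Reduce}(y,r,R,N,m)$ takes powers of two $N,m$ with $4\le m\le4N$. Let $m^-=m/2$ if $m\ge8$, and let $m^-=0$ if $m=4$. Put
$$M=\max\Big\{1,\Big\lfloor\frac m{4L}\Big\rfloor\Big\},\quad \Theta=\frac{2N}M,\quad B=\lceil\Theta L\rceil,\quad c_1=\frac{m^-}M,\quad c_2=\frac{2m}M .$$

*Step 1 (Classes).* Assign each vertex independently and uniformly to one of the classes $X_1,\dots,X_M$. Let
$$F(\theta)=\sum_{j=1}^M H(\theta;X_j).$$
All classes share the same vector $\theta$. This favors relays that can serve many terminals.

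*Step 2 (Selecting relays).* Start with the family of groups $\mathcal P=\{V\}$, and perform $\kappa$ stages. In each stage, define for $\mu\in\mathbb R_+^{\mathcal P}$
$$F^{\mathcal P}(\mu)=\max\Big\{F(\theta):\ \theta\ge0,\ \operatorname{supp}\theta\subset\textstyle\bigcup\mathcal P,\ \sum_{v\in g}\theta_v\le\mu_g\ \ \forall g\in\mathcal P\Big\},$$
and do the following.

1. Sample $\mu$ from $\{\mu\ge0:\|\mu\|_1\le\Theta\}$ with density proportional to $\exp(F^{\mathcal P}(\mu)/\sigma_1)$, where $\sigma_1=\gamma NR/(6B)$.
2. Make $B$ independent draws. Each returns group $g$ with probability $\mu_g/\Theta$, and returns nothing with the remaining probability. Discard the groups that are never drawn.
3. Split every remaining nonsingleton group into two halves, as evenly as possible, by a fixed rule.

If no group remains, the later stages do nothing. Let $S$ be the union of the final groups. Every stage starts with at most $2B$ groups, and in the last stage they are singletons. Hence $|S|\le B$.

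*Step 3 (Pricing relays).* On the box $\prod_{v\in S}[y_v-R,y_v]$, define the convex function
$$\Phi(a)=\min\{\Delta_w(\psi):\ \psi\le y,\ \psi_v\ge a_v\ \ \forall v\in S\}.$$
Sample $a$ from this box with density proportional to
$$\exp\Big(\big(\textstyle\sum_{v\in S}a_v-K\Phi(a)\big)/\sigma_2\Big),\qquad \sigma_2=\gamma R/\Lambda.$$
Return $y'$, where $y'_v=\min\{y_v,a_v+\gamma R\}$ for $v\in S$ and $y'_v=y_v$ otherwise.

**Proposition 4.2 (One reduction).** *With exact sampling, the following hold.*

*i) For arbitrary $y,r$, the privacy loss of $\mathrm{Reduce}$ is at most $\dfrac{300L^2\Lambda}{\gamma^2R}\,\|w-w'\|_1$.*

*ii) Suppose that $(y,r)$ is $R$-valid with at most $N\le2n$ active vertices. Except with probability $O(\kappa|G|^2e^{-\Lambda})$, we have $p\le y'\le y$ and*
$$T_{m^-}(y')\ge T_m(y)-7\kappa\gamma NR.$$

The privacy loss in i) does not depend on $N$ or $m$. Up to logarithmic factors, we select $N/m$ relays using a score of sensitivity $m$, and the resulting loss of value is shared among $N$ terminals.

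**The full mechanism.** Let $R_*=1200\kappa^2L^2\Lambda/(\gamma^2\varepsilon)$.

1. Set $y_z=0$. For each $v\ne z$, set $y_v=p(v)+4n\Lambda/\varepsilon+Z_v$, where the $Z_v$ are independent Laplace variables of scale $4n/\varepsilon$.
2. For each *epoch* $R=2^\kappa R_*,2^{\kappa-1}R_*,\dots,2R_*$, and each *round* $i=0,\dots,\kappa-1$ of that epoch:
   - set $N=2^{\kappa-1-i}$ and $r=y-iR/(2\kappa)$;
   - keeping $r$ fixed, update $y\leftarrow\mathrm{Reduce}(y,r,R,N,m)$ for $m=4N,2N,\dots,4$.
3. Output $y$.

Each round halves the bound on the number of inaccurate vertices, and each epoch halves the bound on the maximum error.

**Computational complexity.** There are at most $\kappa^3$ calls to Reduce. Each density in Steps 2 and 3 is log-concave on a simplex or a box of dimension at most $n$, and its score is the value of a linear program.

**Related work.** The sampling steps are instances of the exponential mechanism (McSherry and Talwar, 2007), in its log-concave form (Bassily et al., 2014). Step 2 uses randomized rounding (Raghavan and Thompson, 1987). Passing from average to maximum error by repeatedly treating the inaccurate queries is in the spirit of private boosting (Dwork et al., 2010).

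**• Relation with private distance release.** Sealfon (2016) recursively separates a public tree. Lemma 3.3 is a flow analogue of that decomposition. Capacities are used to bound sensitivity by Kasiviswanathan et al. (2013) for graph statistics, and by Tofighi Mohammadi and Ebrahimi (2026) for distances among designated terminals. Our mechanism selects and prices polynomially many relays at once, with only a polylogarithmic loss.

**• Relation with unbalanced transport.** Rewarding transported mass is a standard formulation of partial transport (Caffarelli and McCann, 2010). Le et al. (2023) derive a dual for entropy partial transport on a graph, and relax the Lipschitz constraint on its critic to a Sobolev constraint along the shortest paths from a root. Formula (2) is a related relaxation. Since our shortest paths are private, we penalize violations on all arcs.

## 5 CONSEQUENCES OF PRIVATE POTENTIAL RELEASE

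All error bounds in this section hold simultaneously for all released values, with probability at least $1-\beta$.

**Corollary 5.1 (Single source).** *In any directed or undirected graph with nonnegative costs, all distances from one source can be released in polynomial time with $\varepsilon$-DP and error $\widetilde O(1/\varepsilon)$. The same holds for directed acyclic graphs with arbitrary real costs.*

The acyclic case includes the optimal value function of a finite-horizon deterministic decision process with known transitions and a private reward for each time, state and action. The error is polylogarithmic in the horizon and in the numbers of states and actions.

Next, consider an assignment market in which buyer $i$ has private value $v_{ij}$ for good $j$. Neighboring value matrices are at entrywise $\ell_1$ distance at most one. Let $W$ be the maximum value of a matching. Let $W_{-i}$ be this value without buyer $i$, and let $W^{+j}$ be this value with a second copy of good $j$. The numbers $W-W_{-i}$ and $W^{+j}-W$ form the buyer-optimal Kantorovich potentials of the assignment problem. They are the Vickrey utilities and the minimal Walrasian prices (Leonard, 1983; Gul and Stacchetti, 1999).

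**Corollary 5.2 (Assignment markets).** *All the numbers $W-W_{-i}$ and $W^{+j}-W$ can be released in polynomial time with $\varepsilon$-DP and error $\widetilde O(1/\varepsilon)$.*

We call a graph *$k$-separable* if every induced subgraph has a set of at most $k$ vertices whose removal leaves components with at most two thirds of its vertices. Edge directions are ignored in this definition.

**Proposition 5.3 (Many sources and separators).** *For directed or undirected graphs with nonnegative costs, there are $(\varepsilon,\delta)$-DP mechanisms with error $\widetilde O(\sqrt k/\varepsilon)$ for:*

*i) all distances from $k$ given sources in any graph;*

*ii) all-pairs distances in a $k$-separable graph.*

*They run in polynomial time, given the separators in case ii).*

Graphs of treewidth $k$ are $(k+1)$-separable. Graphs excluding a fixed minor are $O(\sqrt n)$-separable (Alon et al., 1990), so their error is $\widetilde O(n^{1/4}/\varepsilon)$. This extends the planar bound of Tofighi Mohammadi and Ebrahimi (2026). Recursive separators were previously used for private distances by Dinitz et al. (2025).

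**Proposition 5.4 (Optimal exponent).** *For any constant $c\in(0,1/2]$, neither task in Proposition 5.3 admits a general error bound $\widetilde O(k^{1/2-c}/\varepsilon)$.*

## 6 CONCLUSION

We showed that single-source distances, and rooted transport potentials more generally, can be released with pure DP and polylogarithmic error in polynomial time. Under approximate DP, this gives the optimal exponent in the number of sources and in the treewidth. Our logarithmic factors are large, so the mechanism is not practical in its present form. Our results also do not close the gap for all-pairs distances in general graphs.

## A AUXILIARY RESULTS AND PROOFS

### A.1 Auxiliary Results

**Lemma A.1 (Exponential mechanism).** *Let $h_w$ be continuous and concave on a convex body $Q\subset\mathbb R^d$. Let $x$ have density proportional to $e^{h_w/\sigma}$ on $Q$.*

*i) If $h_w(x)$ is $c$-Lipschitz in $w$ for each $x$, the privacy loss is at most $2c\|w-w'\|_1/\sigma$.*

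*ii) With probability at least $1-e^{-\Lambda}$, we have $h_w(x)\ge\max_Qh_w-2\sigma(d+\Lambda)$.*

*Proof.* We recall the standard arguments. For i), the unnormalized density and its integral each change by a factor of at most $e^{c\|w-w'\|_1/\sigma}$.

For ii), let $g=\max h_w-h_w$, and let $x^*$ satisfy $g(x^*)=0$. Convexity gives $g((x+x^*)/2)\le g(x)/2$. Integrating over $(Q+x^*)/2\subset Q$ yields
$$\int_Qe^{-g/\sigma}\ge2^{-d}\int_Qe^{-g/(2\sigma)}.$$
Thus $\mathbb E\,e^{g(x)/(2\sigma)}\le2^d$, and Markov's inequality applies. ∎

We also use the following known results.

**(F1) Concentration.** Let $Y$ be a sum of $B$ independent variables in $[0,s]$. If $\mathbb EY\le c$ and $0<\eta\le1$, Bernstein's inequality gives
$$\Pr[Y>\mathbb EY+\eta c]\le e^{-\eta^2c/(3s)}.$$
Hoeffding's inequality gives $\Pr[Y<\mathbb EY-\eta Bs]\le e^{-2\eta^2B}$.

**(F2) Sampling** (Mangoubi and Vishnoi, 2022, Theorem 2.1). Let $Q$ be an explicitly given polytope that contains a given ball of radius $\rho_0$ and lies in a ball of radius $\rho_1$. Let $h$ be concave and $c$-Lipschitz on $Q$. One can sample from a density that is pointwise within a factor $e^{\pm\eta}$ of the density proportional to $e^h$. The numbers of operations and of evaluations of $h$ are polynomial in the dimension, the number of facets, $c\rho_1$, $\log(\rho_1/\rho_0)$ and $\log(1/\eta)$.

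**(F3) Composition** (Dwork et al., 2010; Bun and Steinke, 2016). Suppose that independent mechanisms have privacy losses $\varepsilon_1,\varepsilon_2,\dots$ between a fixed pair of inputs, and that
$$\sum_i\varepsilon_i^2\le\frac{\varepsilon^2}{8\log(1/\delta)}.$$
Then their joint output satisfies the $(\varepsilon,\delta)$-DP inequality for that pair.

**(F4) Discrepancy.** There are weighted planar $n$-vertex graphs with unique shortest paths whose path–edge incidence matrix has hereditary discrepancy $\widetilde\Omega(n^{1/4})$ (Bodwin et al., 2024, Theorem 1.5). For sufficiently small constants $\varepsilon,\delta,\beta$, every $(\varepsilon,\delta)$-DP mechanism that releases $Jx$ for a binary input $x$ has maximum error at least the hereditary discrepancy of $J$, up to logarithmic factors in its dimensions (Muthukrishnan and Nikolov, 2012). Here, neighboring inputs differ in one bit.

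### A.2 Detailed Proofs

#### A.2.1 Proof of Lemma 2.1

For $e=(u,v)$, put $x_e=\phi_v-\phi_u-w_e$. The arc associated with $e$ contributes $(x_e)_+$ if $f_e=0$. It contributes $(-x_e)_+=(x_e)_+-x_e$ if $f_e=1$. Since $\sum_ef_ex_e=\langle b,\phi\rangle-C_w(b)$, we obtain i).

Raising one cost by $s\ge0$ raises every finite value $C_w(\cdot)$ by an amount in $[0,s]$, because capacities are one. It lowers $\sum_e(x_e)_+$ by an amount in $[0,s]$. Hence $\Delta_w(\phi)$ and $p(v)$ each change by at most $s$. Changing one coordinate at a time proves ii).

Finally, $p(v)-p(u)\le\ell_a$ for every arc $a=(u,v)$, and
$$\max\{\phi_v,p(v)\}-\max\{\phi_u,p(u)\}\le\max\{\phi_v-\phi_u,\ p(v)-p(u)\}.$$
These two inequalities give iii). ∎

#### A.2.2 Proof of Proposition 3.2

The linear programming dual of the relay problem minimizes
$$\sum_{t\in X}\alpha_t+c_1\sum_a\xi_a+c_2\sum_a\xi'_a+\langle\theta,\lambda\rangle$$
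over nonnegative variables. Its constraints are
$$\alpha_t\ge r_t-y_u-(\ell+\xi)(P)$$
for each direct route $P$ from $u$ to $t\in X$, and
$$\alpha_t\ge r_t-y_u-(\ell+\xi')(P')-\lambda_v-(\ell+\xi)(P)$$
for each relayed route $(P',P)$ from $u$ through $v$ to $t\in X$. By (1), replacing $\lambda_v$ by $\min\{\lambda_v,R\}$ preserves feasibility. We may therefore require $\lambda\le R$.

Given a feasible $(\phi,\psi,\lambda)$ in (3), let $\alpha_t=(r_t-\phi_t)_+$. Let $\xi_a$ and $\xi'_a$ be the violations of $\phi$ and $\psi$ on arc $a$. Summing along each leg shows that these variables are dual feasible, with the same objective value.

Conversely, given dual feasible variables, define
$$\psi_v=\min_{u,\ P':u\to v}\big[y_u+(\ell+\xi')(P')\big],$$
$$\phi_t=\min_{v,\ P:v\to t}\big[\min\{y_v,\psi_v+\lambda_v\}+(\ell+\xi)(P)\big].$$
Paths with no arcs show that $\phi,\psi\le y$ and $\phi\le\psi+\lambda$. Neither $\ell+\xi$ nor $\ell+\xi'$ has a negative cycle. The triangle inequality therefore gives $\Delta_w(\phi)\le\sum_a\xi_a$ and $\Delta_w(\psi)\le\sum_a\xi'_a$. The dual constraints give $(r_t-\phi_t)_+\le\alpha_t$. So the relay problem has value $H(\theta;X)$.

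The same argument without relayed routes proves the formula for the direct problem.

For arbitrary $y,r$, formula (3) is a minimum of affine functions of $\theta$ with coefficients in $[0,R]$. Its feasible set does not depend on $w$. The remaining claims follow from Lemma 2.1 ii). ∎

#### A.2.3 Proof of Lemma 3.3

Add a super-source with an uncapacitated arc of cost $y_u$ to every $u$. Add a super-sink with an arc of cost $-r_t$ and capacity one from every $t$. The direct problem becomes a minimum-cost flow problem with integer capacities and free flow value, so it has an integral optimum.

There is no negative cycle, so we can remove all cycles from this optimum. Decompose the remaining flow into unit paths, and discard those with nonpositive gain. By (1), the remaining paths end at distinct active vertices. Their total gain is $T_m(y)$, their union is acyclic, and each arc lies on at most $m$ of them.

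Process the vertices in reverse topological order of this union. At vertex $v$, if at least $m/4$ paths that have not yet been cut contain $v$, cut all of them at $v$. They become relayed routes with relay $v$. Paths that are never cut remain direct. This gives ii) and the bound on first legs.

Suppose that the last leg of a route uses the arc $(u,v)$. Then its path contains $v$ and is still uncut after $v$ is processed. There are at most $m/4-1$ such paths. ∎

#### A.2.4 Proof of Proposition 4.2

We have $m/(8L)\le M\le N$. Hence $\Theta\ge2$, and
$$\Lambda\le L\le B\le2\Theta L,\qquad \Theta/B\le1/L,\qquad mB\le32NL^2. \tag{5}$$

**Privacy.** By Proposition 3.2, $F$ is Lipschitz in $w$ with constant $M(c_1+c_2)\le3m$. The same holds for $F^{\mathcal P}$. By Lemma 2.1, $\Phi$ is $1$-Lipschitz in $w$. Only the samples $\mu$ and $a$ access the private input. By Lemma A.1 and (5), the total loss per unit of $\|w-w'\|_1$ is at most
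$$\frac{6m\kappa}{\sigma_1}+\frac{2K}{\sigma_2}\le\frac{1152\kappa L^2}{\gamma R}+\frac{256L^2\Lambda}{\gamma^2R}\le\frac{300L^2\Lambda}{\gamma^2R}.$$
This proves i).

For ii), define
$$\operatorname{val}(U)=\max\{F(\theta):\ \theta\ge0,\ \operatorname{supp}\theta\subset U,\ \|\theta\|_1\le\Theta\}.$$
By (1) and Proposition 3.2, we have $0\le F\le NR$. We analyze the three steps in turn.

**Step 1: $\operatorname{val}(V)\ge T_m(y)$.** Fix the routes of Lemma 3.3 before the classes are drawn. Let $q_v$ be the number of routes relayed at $v$, and put $\theta_v=2q_v/M$. Then $\|\theta\|_1\le\Theta$. Assign each route to the class of its terminal. These assignments are independent because the terminals are distinct.

Consider a fixed family of at most $h$ routes, where $h\ge m/4$. If $M>1$, then $h/M\ge L$. By (F1), a given class receives more than $2h/M$ of these routes with probability at most $e^{-L/3}\le e^{-\Lambda}$. If $M=1$, this event is impossible. We apply this bound to:

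- the routes whose first legs use a given arc, with $h=m$;
- the routes whose last legs use a given arc, with $h=m/4$;
- the routes with a given relay $v$, with $h=q_v$ whenever $q_v>0$.

When $m=4$, no last leg uses an arc, as required by $c_1=0$.

Thus, except with probability $M(2|E|+n)e^{-\Lambda}$, the routes in every class are feasible for its relay problem. In that case $F(\theta)\ge T_m(y)$.

**Step 2: each stage loses at most $4\gamma NR$.** Condition on the history before a stage. Let $U$ and $U'$ be the unions of the groups before and after it. There is nothing to prove if $U$ is empty.

The function $F^{\mathcal P}$ is concave, and its maximum over the simplex is $\operatorname{val}(U)$. The dimension is at most $2B$. By Lemma A.1, except with probability $e^{-\Lambda}$,
$$F^{\mathcal P}(\mu)\ge\operatorname{val}(U)-6\sigma_1B=\operatorname{val}(U)-\gamma NR. \tag{6}$$

Fix a vector $\theta$ attaining $F^{\mathcal P}(\mu)$. For each class, fix an optimal solution of its relay problem that uses only routes of positive gain. Let $n_g$ be the number of times that group $g$ is drawn, and put
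$$\zeta_g=\frac{n_g\Theta}{B\mu_g},$$
with $\zeta_g=0$ if $\mu_g=0$. For every $v\in g$, multiply both $\theta_v$ and the masses of all routes relayed at $v$ by $\zeta_g$. Leave the direct routes unchanged.

The resulting vector $\theta'$ is supported on $U'$ and satisfies $\|\theta'\|_1\le\sum_gn_g\Theta/B\le\Theta$. The relay constraints hold with $\theta'$. The mass of every route is unchanged in expectation.

Now fix a class. Its original routes relay mass at most $\mu_g$ in group $g$, so a single draw contributes mass at most $\Theta/B\le1/L$. Consider a terminal constraint or an arc constraint, with capacity $c$. If $c=0$, its load remains zero. Otherwise $c\ge1$. Since legs are simple, the new load is a fixed direct load plus a sum of $B$ independent variables in $[0,1/L]$. Its expectation is at most $c$. By (F1), it exceeds $(1+\gamma)c$ with probability at most $e^{-\gamma^2L/3}\le e^{-\Lambda}$.

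Likewise, by (1), each draw contributes gain in $[0,R\Theta/B]$. The gain of the class therefore falls by more than $\gamma\Theta R$ with probability at most $e^{-2\gamma^2B}\le e^{-\Lambda}$.

Outside these $M(2|E|+n+1)$ events, dividing all route masses by $1+\gamma$ gives feasible solutions for $\theta'$. Since $M\Theta=2N$ and $F(\theta)\le NR$,
$$F(\theta')\ge\frac{F(\theta)-2\gamma NR}{1+\gamma}\ge F(\theta)-3\gamma NR.$$
Together with (6), this gives $\operatorname{val}(U')\ge\operatorname{val}(U)-4\gamma NR$. After all the stages,
$$\operatorname{val}(S)\ge T_m(y)-4\kappa\gamma NR. \tag{7}$$

**Step 3a: the new estimates remain above $p$.** Since $p\le y$, Lemma 2.1 iii) allows us to restrict the minimum defining $\Phi$ to $\psi\ge p$. Hence, with the other coordinates fixed, $\Phi(a)$ does not depend on $a_v$ as long as $a_v\le p(v)$.

The conditional density of $a_v$ on $[y_v-R,p(v)]$ is therefore proportional to $e^{a_v/\sigma_2}$. It follows that
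$$\Pr[a_v<p(v)-\gamma R]\le e^{-\gamma R/\sigma_2}=e^{-\Lambda}.$$
Thus $p\le y'\le y$, except with probability $ne^{-\Lambda}$.

**Step 3b: the new estimates replace the first legs.** The restriction of $p$ to $S$ lies in the sampling box, and $\Phi$ vanishes there. By Lemma A.1, except with probability $e^{-\Lambda}$,
$$K\Phi(a)\le\sum_{v\in S}(a_v-p(v))+2\sigma_2(B+\Lambda)\le2BR.$$
Choose $\psi$ attaining $\Phi(a)$, with $p\le\psi\le y$. If $S$ is empty, take $\psi=p$. By (5),
$$2m\Delta_w(\psi)\le\frac{4mBR}K\le\gamma NR. \tag{8}$$

Let $\phi\le y'$ attain $T_{m^-}(y')$. Put $\lambda_v=\gamma R$ on $S$ and $\lambda_v=R$ elsewhere. For $v\in S$, we have $\phi_v\le a_v+\gamma R\le\psi_v+\lambda_v$. For $v\notin S$, we have $\phi_v\le y_v\le p(v)+R\le\psi_v+\lambda_v$. So $(\phi,\psi,\lambda)$ is feasible in (3) for every class.

Take any $\theta\ge0$ supported on $S$ with $\|\theta\|_1\le\Theta$. Summing over the classes and using (8),
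$$F(\theta)\le\sum_{t\in V}(r_t-\phi_t)_++m^-\Delta_w(\phi)+2m\Delta_w(\psi)+M\Theta\gamma R\le T_{m^-}(y')+3\gamma NR.$$
Combining this with (7) gives
$$T_{m^-}(y')\ge T_m(y)-(4\kappa+3)\gamma NR\ge T_m(y)-7\kappa\gamma NR.$$
Since $M\le2n$, the total failure probability is $O(\kappa|G|^2e^{-\Lambda})$. ∎

#### A.2.5 Proof of Theorem 4.1

We first analyze the mechanism with exact sampling.

**Privacy.** By Lemma 2.1, the vector $p$ changes by at most $n\|w-w'\|_1$ in the $\ell_1$ norm. The initialization thus has loss at most $\frac\varepsilon4\|w-w'\|_1$.

An epoch makes at most $\kappa^2$ calls to Reduce. By Proposition 4.2 i), its loss is at most $\frac{\varepsilon R_*}{4R}\|w-w'\|_1$. This holds whether or not the earlier estimates are accurate. Since $\sum_RR_*/R\le1$, the total loss is at most $\frac\varepsilon2\|w-w'\|_1$.

**Accuracy.** Except with probability $ne^{-\Lambda}$, the initial vector satisfies
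$$p\le y\le p+8n\Lambda/\varepsilon\le p+2^\kappa R_*.$$
Assume this event, and assume that the conclusion of Proposition 4.2 ii) holds at every call whose hypotheses are satisfied. The total failure probability is $O(\kappa^4|G|^2e^{-\Lambda})$, which is at most $\beta/3$ for large $C_0$. As long as $y\ge p$, we also have $y_z=0$, because the estimates only decrease.

Consider an epoch that starts with $p\le y\le p+R$, and let $D=R/(2\kappa)$. We prove by induction that, after $i$ rounds, $p\le y\le p+R$ and
$$\#\{v:\ y_v-p(v)>iD\}\le2^{\kappa-1-i}. \tag{9}$$
For $i=0$, this follows from $n\le2^{\kappa-1}$.

Suppose that (9) holds at the start of round $i$. With $r=y-iD$, the pair $(y,r)$ is $R$-valid and has at most $N$ active vertices. These properties persist throughout the round. Let $\bar y$ be the estimate at its end. The round makes at most $\kappa$ calls, which lower the capacity from $4N$ to $0$. By (4) and Proposition 4.2 ii),
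$$\sum_v\big[(r_v-p(v))_+-(r_v-\bar y_v)_+\big]\le7\kappa^2\gamma NR.$$

Every summand is nonnegative. If $\bar y_v-p(v)>(i+1)D$, then $r_v\ge\bar y_v-iD>p(v)+D$. The corresponding summand is then $\min\{r_v,\bar y_v\}-p(v)>D$. So the number of such vertices is at most
$$7\kappa^2\gamma NR/D=14\kappa^3\gamma N<N/2.$$
This completes the induction.

For $i=\kappa$, the right side of (9) is $1/2$. Hence the epoch ends with $p\le y\le p+R/2$. After the last epoch, the error is at most
$$R_*=O(\kappa^2\Lambda^3\gamma^{-6}/\varepsilon)=O(\kappa^{20}\Lambda^3/\varepsilon).$$

**Implementation.** By Lemma 2.1 i), $\Phi$ and $H$ are values of linear programs of polynomial size. Dualizing the program (3) moves $\theta$ to the right side of the constraints. Therefore $F^{\mathcal P}(\mu)$ is also the value of a single linear program of polynomial size.

The function $F$ is $MR$-Lipschitz in the $\ell_1$ norm. A vector $\theta$ feasible for $\mu$ can be scaled down within each group to become feasible for $\mu'$, at $\ell_1$ distance at most $\|\mu-\mu'\|_1$. So $F^{\mathcal P}$ is also $MR$-Lipschitz, and $MR\Theta/\sigma_1=12B/\gamma$.

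Similarly, raising the coordinates of a minimizer shows that $|\Phi(a)-\Phi(a')|\le|E|\,\|a-a'\|_\infty$, and $R/\sigma_2=\Lambda/\gamma$.

In both cases, the Lipschitz constant of the log-density times the diameter of its domain is polynomial in $|G|$ and $\Lambda$. The ratio of outer to inner radius is polynomial in $n$ for both the simplex and the box. Thus (F2) applies.

There are at most $s=\kappa^3(\kappa+1)$ such samples. Draw each of them with $\eta=\nu/(2s)$. The probability of every event then changes by a factor of at most $e^{\nu/2}$. This adds at most $\nu$ to the privacy loss and keeps the failure probability below $\beta$. ∎

#### A.2.6 Proofs of Corollaries 5.1 and 5.2

For Corollary 5.1, restrict the graph to the vertices reachable from the source. This set is public. Apply Theorem 4.1 with $b=0$. For an undirected graph, replace each edge by two opposite edges of the same cost. This doubles $\ell_1$ distances between inputs, so we halve $\varepsilon$.

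For Corollary 5.2, use a root $z$, one vertex per buyer and one vertex per good. Add edges $i\to j$ of cost $-v_{ij}$, and edges $z\to i$, $j\to z$ and $z\to j$ of cost zero. Take $b=0$.

In an integral circulation, each buyer sends at most one unit and each good receives at most one unit. Every matching arises in this way, so $C_w(0)=-W$.

A unit demand at buyer $i$ uses its only entering edge and prevents it from sending flow. Hence $p(i)=W-W_{-i}$.

A unit demand at good $j$ allows it to receive flow from zero, one or two buyers. In the first case, the edge $z\to j$ meets the demand. Hence $p(j)=W-W^{+j}$. Theorem 4.1 now applies. ∎

#### A.2.7 Proof of Proposition 5.3

For i), apply Corollary 5.1 to each source, with privacy parameter $\varepsilon/\sqrt{8k\log(1/\delta)}$ and failure probability $\beta/k$. Then use (F3).

For ii), recursively remove nonempty separators of size at most $k$. The recursion has $d=O(\log n)$ levels, and the pieces at each level are vertex-disjoint. For each piece $Q$ and each vertex $x$ in its separator, release the distances $d_Q(x,\cdot)$ and $d_Q(\cdot,x)$ in the subgraph induced by $Q$. The latter are single-source distances in the reversed graph. This takes at most $2n$ runs, and we give each failure probability $\beta/(2n)$.

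A shortest path from $u$ to $v$ meets the separator of the deepest piece that contains the whole path. Therefore
$$d(u,v)=\min_{Q\ni u,v}\ \min_{x\text{ in the separator of }Q}\big[d_Q(u,x)+d_Q(x,v)\big].$$
Substituting the released values gives at most twice the error of one run.

Let $\varepsilon_0=\varepsilon/\sqrt{64kd\log(1/\delta)}$. For neighbors $w,w'$, let $s_Q$ be the $\ell_1$ norm of $w-w'$ on the edges inside $Q$. By Theorem 4.1 with $\nu=\varepsilon_0/n$, each run on $Q$ has error $\widetilde O(1/\varepsilon_0)$ and privacy loss at most $\varepsilon_0(s_Q+1/n)$. This includes the doubling for undirected graphs.

At each level, $\sum_Q(s_Q+1/n)\le2$, and each piece has at most $2k$ runs. The squared losses thus sum to at most $8kd\varepsilon_0^2$, and (F3) applies. ∎

#### A.2.8 Proof of Proposition 5.4

We use the reduction from linear queries of Ghazi et al. (2022) and Bodwin et al. (2024). Take a planar graph from (F4). Scale its costs so that all shortest paths remain unchanged after adding any $x\in\{0,1\}^E$. The distances then equal $Jx$ plus a public vector, where $J$ is the path–edge incidence matrix.

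For sufficiently small constants $\varepsilon,\delta,\beta$, releasing these distances therefore requires error $\widetilde\Omega(n^{1/4})$, even when neighbors differ on only one edge. This graph is $k$-separable with $k=O(\sqrt n)$. A bound $\widetilde O(k^{1/2-c}/\varepsilon)$ for task ii) would give error $\widetilde O(n^{1/4-c/2})$, a contradiction.

Now suppose that task i) admitted such a bound. Apply it to the separator of each piece in §A.2.7, with parameters $(\varepsilon/d,\delta/d)$ and failure probability $\beta/n$. One edge belongs to at most $d$ pieces. By basic composition, the result is $(\varepsilon,\delta)$-DP for inputs differing on one edge. Its all-pairs error is again $\widetilde O(n^{1/4-c/2})$, a contradiction. ∎
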